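# External Angles and Fixed Search Directions for Constrained Derivative-Free Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study feasible descent methods that sample the objective along the projections, onto the feasible set, of rays whose directions come from one fixed finite set. The feasible set is a compact, possibly nonconvex, subset of $\Re^n$. It is described by inequality constraints that have locally Lipschitz gradients and satisfy a local error bound. We show that some finite set of directions detects every nonstationary point, in every orientation of the feasible set, if and only if the external angles along faces of positive dimension have a positive infimum $\omega$. The least number of directions is then $n/\omega$, up to factors polynomial in the number of active constraints and logarithmic in $1/\omega$. A suitable set of this size finds an $\epsilon$-stationary point of an objective with Lipschitz gradient in $O(\epsilon^{-2})$ evaluations, provided the stepsize is expanded enough after a success. The constant rank condition implies $\omega>0$. The MFCQ does not: we give three convex constraints in $\Re^3$ for which every finite set of directions fails on some linear objective.

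**Key words.** Constrained optimization, direct search, projected arc, external angle, error bound, worst-case complexity.

## 1. Introduction

Let $f,g_1,\dots,g_m$ be continuously differentiable functions on $\Re^n$. Our subject is the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad x\in\mathcal F=\{x: g_i(x)\le 0,\ i=1,\dots,m\}, \tag{1}$$

when $f$ can be evaluated only at feasible points and $\nabla f$ is unavailable.

Lucidi, Sciandrone and Tseng [12] treat (1) with two devices. At each iterate they compute directions that generate a cone defined by the gradients of the nearly active constraints. They then sample $f$ along arcs obtained by projecting rays onto $\mathcal F$. They observe that the second device is superfluous for linear constraints. We ask when the *first* is superfluous. Can the directions be chosen once, leaving the projection to adapt them to the boundary, and how many directions does this take? A fixed set may fit a particular $\mathcal F$ by alignment, as the coordinate directions fit a box. To exclude this, we require the set to work for every rotation of $\mathcal F$.

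For linear constraints, direct search has stationarity and complexity bounds when its directions are rebuilt from the nearby constraints [6, 11, 14]. More general sets are handled by dense or continually redrawn directions [1, 4, 7], or by interpolation models [9]. The closest work is that of Jia, Lapucci and Mansueto [10]. They look for a constant set of directions whose projections generate every tangent cone. They prove that the $2n$ coordinate directions do so for a convex body defined by one smooth constraint, and deduce that their method has a stationary cluster point. That analysis excludes corners and nonconvex sets, and it gives no rate.

We answer the question for compact sets whose constraints have locally Lipschitz gradients and satisfy the error bound of [12]. The answer is governed by the infimum $\omega(\mathcal F)$ of the external angles defined in Section 3. A finite set that works in every orientation exists exactly when $\omega(\mathcal F)>0$. If at most $p$ constraints are active at any point, its least size $r^*$ satisfies

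$$\frac{\max\{2,\,n-p+1\}}{\omega(\mathcal F)}\ \le\ r^*\ \le\ \frac{c_0\,np^2}{\omega(\mathcal F)}\,\log\frac{2}{\omega(\mathcal F)}, \tag{2}$$

where $c_0$ is an absolute constant (Proposition 4.3).

The two cases behave very differently. When $\omega(\mathcal F)>0$ and $\nabla f$ is Lipschitz, the directions giving the upper bound, used with a large enough expansion factor, attain the order $O(\epsilon^{-2})$ known for unconstrained direct search [16] (Proposition 5.2). When $\omega(\mathcal F)=0$, almost every rotation of any finite set stalls on some linear objective (Proposition 5.1). The cone continuity condition of [12], called Assumption B there, neither implies nor follows from $\omega(\mathcal F)>0$ (Section 6).

For $x\in\mathcal F$, let $I(x)=\{i:g_i(x)=0\}$ and

$$N(x)=cone\{\nabla g_i(x):i\in I(x)\},\qquad T(x)=\{d:\nabla g_i(x)^Td\le0\ \ \forall i\in I(x)\}.$$

The point $x$ is *stationary* if $-\nabla f(x)\in N(x)$, and it is a *vertex* if $\dim N(x)=n$. We put $p=\max_{x\in\mathcal F}|I(x)|$ and write $P_S[z]$ for the set of points of $S$ nearest to $z$ in the 2-norm. For a convex cone $M$, $\Pi_M$ is the orthogonal projector onto $\operatorname{span}M$. A vector $\nu$ is *$\lambda$-deep* in $M$ if $\nu+e\in M$ for all $e\in\operatorname{span}M$ with $\|e\|\le\lambda$.

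Two assumptions are in force throughout. The first strengthens the compactness and smoothness hypotheses of [12]. The second is taken from [12], together with its label.

**Assumption A′** The set $\mathcal F$ is compact and infinite, and $\nabla g_1,\dots,\nabla g_m$ are locally Lipschitz.

**Assumption C** Each $\bar x\in\mathcal F$ has a neighborhood on which $dist(z,\mathcal F)\le\eta\sum_i[g_i(z)]_+$ for some $\eta>0$.

## 2. Normal Cones and Projected Arcs

The facts in the first proposition are standard (see [3, 15]). We prove them in the form we need.

**Proposition 2.1.** *There exist $\eta,c>0$ and $\bar\rho\in(0,1]$ such that:*

*(i) $dist(z,\mathcal F)\le\eta\sum_i[g_i(z)]_+$ whenever $dist(z,\mathcal F)\le1$.*

*(ii) Each $\nu\in N(x)$ is a positive combination of linearly independent active gradients, with coefficients summing to at most $m\eta\|\nu\|$. If $\nu$ lies in a face of $N(x)$, so do these gradients. The map $N$ has closed graph on $\mathcal F$.*

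*(iii) $\nu^T(y-x)\le c\|\nu\|\|y-x\|^2$ for all $x,y\in\mathcal F$ and $\nu\in N(x)$.*

*(iv) If $x$ locally minimizes a $C^1$ function $\varphi$ on $\mathcal F$, then $-\nabla\varphi(x)\in N(x)$. In particular, $z-y\in N(y)$ for $y\in P_{\mathcal F}[z]$.*

*(v) $P_{\mathcal F}$ is single-valued and 2-Lipschitz on $\{z:dist(z,\mathcal F)\le\bar\rho\}$. Moreover, $P_{\mathcal F}[x+\nu]=x$ for $\nu\in N(x)$ with $\|\nu\|\le\bar\rho$.*

**Proof.** Assertion (i) follows from Assumption C and compactness.

(ii) Fix $s\in\Re^n$ and take $y_t\in P_{\mathcal F}[x+ts]$. As $t\downarrow0$, the bounded quotients $(y_t-x)/t$ have a cluster point $s'\in T(x)$. For a unit vector $\nu\in N(x)$, assertion (i) gives

$$\nu^Ts\le\|s-s'\|\le\eta\sum_{i\in I(x)}[\nabla g_i(x)^Ts]_+ .$$

The right side is the support function of $\{\sum_{i\in I(x)}\lambda_i\nabla g_i(x):0\le\lambda_i\le\eta\}$, so $\nu$ belongs to this set. Now minimize $\sum\lambda_i$ over all nonnegative representations of $\nu$ and take a basic optimal solution. The statement about faces holds for any positive combination. Closedness of the graph follows from the bound on the coefficients and the inclusion $I(y)\subseteq I(x)$ for feasible $y$ near $x$.

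(iii) For $i\in I(x)$ we have $g_i(y)\le g_i(x)$, hence $\nabla g_i(x)^T(y-x)\le O(\|y-x\|^2)$ uniformly on $\mathcal F$. Apply (ii).

(iv) For $s\in T(x)$, assertion (i) gives $dist(x+ts,\mathcal F)=O(t^2)$. Thus $\nabla\varphi(x)^Ts\ge0$, and Farkas' lemma applies.

(v) Let $\bar\rho=\min\{1,1/(4c)\}$. If $\nu\in N(y)$ and $\nu'\in N(y')$ have norms at most $\bar\rho$, then (iii) gives $(\nu-\nu')^T(y'-y)\le\frac12\|y'-y\|^2$. Hence $\|y'-y\|\le2\|(y'+\nu')-(y+\nu)\|$. Both claims follow from this and (iv). ∎

The next proposition locates a projected point. Its normal component is determined more accurately than its tangential component. This matters because the normal component of $\nabla f$ need not be small near a stationary point.

**Proposition 2.2.** *For each $K>0$ there is a $C>0$ with the following property. Suppose that $\rho\in(0,1]$, $y\in\mathcal F$, $\nu\in N(y)$, and*

$$\nu^Tw=0,\qquad \|\nu\|,\|w\|\le2\rho,\qquad dist(y+w,\mathcal F)\le K\rho^2 .$$

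*If $y+w+h\in P_{\mathcal F}[y+\nu+w]$, then $\|h\|\le C\rho^{3/2}$. If, in addition, $\nu$ is $\lambda$-deep in a cone $M\subseteq N(y)$, with $0<\lambda\le\rho$ and $w\in M^\perp$, then $\|\Pi_Mh\|\le C\rho^3/\lambda$.*

**Proof.** We have $\|\nu-h\|=dist(y+\nu+w,\mathcal F)\le\|\nu\|+K\rho^2$, so $\|h\|^2\le2\nu^Th+O(\rho^3)$. Also $\|w+h\|\le2\|\nu+w\|\le8\rho$.

For the first claim let $e=0$. For the second, assuming $\Pi_Mh\neq0$, let $e=\lambda\Pi_Mh/\|\Pi_Mh\|$. In both cases $\nu+e$ belongs to $N(y)$ and is orthogonal to $w$. Proposition 2.1(iii) gives $(\nu+e)^Th\le O(\rho^3)$, and therefore $\|h\|^2+2e^Th\le O(\rho^3)$. ∎

Let $d$ be a unit vector, and apply Proposition 2.2 to the orthogonal decomposition $td=tP_{N(x)}[d]+tP_{T(x)}[d]$. We obtain a constant $C_x$, depending on $x$, such that

$$\|y-x-tP_{T(x)}[d]\|\le C_x\,t^{3/2}\qquad\forall y\in P_{\mathcal F}[x+td],\quad 0<t\le1. \tag{3}$$

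## 3. Search Directions

From now on $D$ is a finite set of unit vectors. We call $D$ *complete* if it satisfies the condition considered in [10]:

$$cone\{P_{T(x)}[d]:d\in D\}=T(x)\qquad\forall x\in\mathcal F .$$

By separation, $D$ fails to be complete exactly when there exist $x\in\mathcal F$ and $a\in\Re^n$ with

$$-a\notin N(x),\qquad a^TP_{T(x)}[d]\ge0\quad\forall d\in D. \tag{4}$$

In view of (3), completeness says that some arc starts downhill from every nonstationary point. We call $D$ *universal* if $QD$ is complete for every orthogonal matrix $Q$. Let $r^*$ be the least size of a universal set, with $r^*=\infty$ if there is none.

Let $\mu$ be the uniform probability measure on the unit sphere. For a polyhedral cone $M$, put

$$W(M)=M+M^\perp=\{d:\Pi_Md\in M\},\qquad \omega(M)=\mu(W(M)).$$

Thus $\omega(M)$ is the fraction of its own span that $M$ occupies. For a normal cone of a polytope it is the classical external angle [8].

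If $x$ is not a vertex, let $\mathcal M(x)=\{N(x)\}$. If $x$ is a vertex, let $\mathcal M(x)$ consist of the facets of $N(x)$, which are the normal cones along the edges of $T(x)$. Define

$$\mathcal M=\bigcup_{x\in\mathcal F}\mathcal M(x),\qquad\omega(\mathcal F)=\inf_{M\in\mathcal M}\omega(M).$$

Every cone in $\mathcal M$ has dimension at most $\min\{p,n-1\}$. The family is nonempty, since $N(x)\ne\Re^n$ at a nonisolated point $x$.

**Proposition 3.1.** *Let $M\in\mathcal M$ have dimension $k$. The orthogonal matrices $Q$ for which $QD$ is complete lie in a set of Haar probability at most $|D|\,\omega(M)/(n-k+1)$. In particular, $r^*\ge(n-k+1)/\omega(M)$.*

**Proof.** Let $M\in\mathcal M(x)$, write $T=T(x)$ and $N=N(x)$, and suppose $QD$ is complete.

If $x$ is not a vertex, then $M^\perp$ is the lineality space of $T$, and so is a face of $T$. It must be generated by those vectors $P_T[d]$, $d\in QD$, that it contains. Generating a subspace of dimension $n-k\ge1$ as a cone takes at least $n-k+1$ vectors. For each of them, $d=P_N[d]+P_T[d]\in W(M)$. The mean of $|QD\cap W(M)|$ is $|D|\omega(M)$, so Markov's inequality gives the bound.

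If $x$ is a vertex, then $k=n-1$ and $G=T\cap M^\perp$ is an extreme ray of $T$. Some $d\in QD$ must satisfy $0\ne P_T[d]\in G$. Then $P_N[d]\in N\cap G^\perp=M$, so $d\in M+G$. The bound follows from $\mu(M+G)=\omega(M)/2$. ∎

For the converse we use a property of $D$ that involves only $n$, $p$ and a number $\omega\in(0,1]$. It is invariant under orthogonal transformations.

**Assumption 1** For every cone $M$ generated by at most $p$ vectors with $\omega(M)\ge\omega$, and every nonzero $u\in M^\perp$, there is a $d\in D$ such that $\Pi_Md\in\operatorname{ri}M$ and $u^Td>0$.

**Proposition 3.2.** *There is an absolute constant $c_0$ such that $\lfloor c_0np^2\omega^{-1}\log(2/\omega)\rfloor$ independent samples from $\mu$ satisfy Assumption 1 with probability at least $1/2$.*

**Proof.** We use two published results. Suppose that a family of sets has $\ell$ real parameters, and that membership is given by a Boolean formula in $s$ polynomial inequalities of degree at most $b$. Then its Vapnik–Chervonenkis dimension is at most $v=2\ell\log_2(8ebs)$ [5, Theorem 2.2]. Further, with probability at least $1/2$, an independent sample of size at least $(8v/\varepsilon)\log_2(13/\varepsilon)$ meets every member of the family whose measure exceeds $\varepsilon$. This is the $\varepsilon$-net theorem, as given in [2].

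For $A\in\Re^{n\times p}$ and $u\in\Re^n$, let $V(A,u)$ be the set of unit vectors $d$ such that $u^Td>0$ and

$$(A_J^TA_J)^{-1}A_J^Td>0$$

for some maximal linearly independent set $J$ of columns. The second condition is void if $A=0$. By Cramer's rule, membership depends on at most $(p+1)2^p$ inequalities of degree at most $2p$. There are $n(p+1)$ parameters, so $v=O(np^2)$.

Let the columns of $A$ generate $M$, and let $0\ne u\in M^\perp$. The second condition implies $\Pi_Md\in\operatorname{ri}M$. By Carathéodory's theorem it holds for almost every $d\in W(M)$. It is also preserved by reflection in $u^\perp$. Hence $\mu(V(A,u))=\omega(M)/2$, and we may take $\varepsilon=\omega/4$. ∎

On the family $\mathcal M$, Assumption 1 holds with a uniform margin.

**Proposition 3.3.** *Suppose that $D$ satisfies Assumption 1 with $0<\omega\le\omega(\mathcal F)$. Then there is a $\delta\in(0,1]$ such that, for every $M\in\mathcal M$ and every unit $u\in M^\perp$, some $d\in D$ has $\Pi_Md$ $\delta$-deep in $M$ and $u^Td\ge\delta$.*

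**Proof.** Otherwise there are $M_l\in\mathcal M(x_l)$ and unit vectors $u_l\in M_l^\perp$ for which $\delta=1/l$ fails. Pass to a subsequence along which $x_l\to x$, $u_l\to u$, and the spans of the $M_l$ have a common dimension $k$ and converge to a subspace $E$. We may also assume that $J=\{i\in I(x_l):\nabla g_i(x_l)\in M_l\}$ does not depend on $l$. Let $M=cone\{\nabla g_i(x):i\in J\}\subseteq E$.

By Proposition 2.1(ii), every cluster point of a sequence $\nu_l\in M_l$ lies in $M$. Thus a vector that belongs to infinitely many $W(M_l)$ belongs to $M+E^\perp$. Fatou's lemma gives $\mu(M+E^\perp)\ge\omega>0$. It follows that $\operatorname{span}M=E$ and $\omega(M)\ge\omega$.

Take $d$ from Assumption 1 for $M$ and $u$. Then $\Pi_Md$ lies in the relative interior of a $k$-simplex contained in $M$. Write the corners of this simplex as nonnegative combinations of the $\nabla g_i(x)$, $i\in J$, and use the same coefficients at $x_l$. This gives simplices in $M_l$ converging to the first one. Since $\dim M_l=k$ and $\Pi_{M_l}d\to\Pi_Md$, the depth of $\Pi_{M_l}d$ in $M_l$ is eventually bounded away from zero. So is $u_l^Td$, a contradiction. ∎

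## 4. Unsuccessful Samples and Stationarity

In Propositions 4.1 and 4.2, $D$ satisfies Assumption 1 with $0<\omega\le\omega(\mathcal F)$, and $\delta$ is as in Proposition 3.3. If $M\in\mathcal M(y)$ and $e\in\operatorname{span}M$ is a unit vector, then $\delta e$ is the difference of two vectors of $M$ of norm at most 2. Proposition 2.1(ii) therefore gives

$$e=\sum_{i\in I(y)}\xi_i\nabla g_i(y),\qquad\sum_i|\xi_i|\le4m\eta/\delta . \tag{5}$$

The active constraints may change infinitely often along the boundary, and their gradients need not have constant rank. Nevertheless, one can slide along a face with a second-order error until a face of lower dimension is reached.

**Proposition 4.1.** *There are $C,\hat\rho>0$ with the following property. If $y\in\mathcal F$, $w\in N(y)^\perp$ and $0<\|w\|\le\hat\rho$, then there exist $\tau\in[0,1]$ and $y'\in\mathcal F$ such that*

$$\|y'-y-\tau w\|\le C\|w\|^2$$

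*and either $\tau=1$ or $\dim N(y')>\dim N(y)$.*

**Proof.** Let $\rho=\|w\|$ and $k=\dim N(y)<n$. All constants below are independent of $y$ and $w$.

We first choose a normal vector. If $k=0$, take $\nu=0$. Otherwise consider the at most $2^m$ subspaces spanned by fewer than $k$ of the vectors $\nabla g_1(y),\dots,\nabla g_m(y)$. Each is orthogonal to a unit vector of $\operatorname{span}N(y)$, so its $\delta'$-neighborhood meets $\operatorname{span}N(y)$ within a slab of width $2\delta'$. For a small $\delta'=\delta'(\delta,m,n)>0$, these slabs have too little volume to cover a $k$-dimensional ball of radius $\delta$. By Proposition 3.3 and scaling, there is thus a $\nu\in N(y)$ with $\|\nu\|\le2\rho$ whose distance from each of the subspaces is at least $\delta'\rho$.

Assume $3\rho\le\bar\rho$. For $t\in[0,1]$, define

$$y(t)=P_{\mathcal F}[y+\nu+tw],\qquad h(t)=y(t)-y-tw,\qquad\Pi_t=\Pi_{N(y(t))}.$$

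By Proposition 2.1, $y(0)=y$ and the path is $2\rho$-Lipschitz. Moreover, $\nu-h(t)$ belongs to $N(y(t))$ and has norm at most $3\rho$. Let $t^*$ be the supremum of those $t$ for which $\dim N(y(s))=k$ for all $s\in[0,t]$.

Fix $t<t^*$. For $s$ near $t$ we have $I(y(s))\subseteq I(y(t))$. By (5), each unit vector of $\operatorname{span}N(y(s))$ is then within $O(\rho|s-t|)$ of $\operatorname{span}N(y(t))$. The two spans have equal dimension, so $\|\Pi_s-\Pi_t\|=O(\rho|s-t|)$. This pointwise Lipschitz bound holds with the same constant at every $t<t^*$. Hence

$$\|\Pi_t-\Pi_0\|=O(\rho)\qquad\forall t\in[0,t^*). \tag{6}$$

For $i\in I(y(t))$, the function $g_i(y(\cdot))$ has a maximum at $t$. Therefore $\Pi_t\dot y(t)=0$ for almost every $t$. By (6), $\Pi_0\dot y(t)=O(\rho^2)$ almost everywhere on $[0,t^*)$, and integration gives $\Pi_0h(t)=O(\rho^2)$ there. For the other component, $\Pi_0\nu=\nu$ yields

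$$h(t)-\Pi_0h(t)=-(\Pi_t-\Pi_0)(\nu-h(t))=O(\rho^2).$$

By continuity and $h(0)=0$, we have $h(t)=O(\rho^2)$ on $[0,t^*]$. If $t^*=1$, take $\tau=1$ and $y'=y(1)$.

If $t^*<1$, there are $\tau\ge t^*$ arbitrarily close to $t^*$ with $\dim N(y(\tau))\ne k$. Choose one with $\|h(\tau)-h(t^*)\|\le\rho^2$, and put $y'=y(\tau)$. Suppose that $\dim N(y')<k$. By Proposition 2.1(ii), $\nu-h(\tau)$ is a combination of fewer than $k$ gradients at $y'$, with coefficients $O(\rho)$. Since $\|y'-y\|\le2\rho$, the vector $\nu$ is within $O(\rho^2)$ of the span of the same gradients at $y$. For small $\rho$ this contradicts the choice of $\nu$. Thus $\dim N(y')>k$. ∎

The next proposition is the central estimate. It shows that failure at a bounded number of consecutive stepsizes certifies approximate stationarity, uniformly over $\mathcal F$. The separated stepsizes in its proof play the part that the nested active sets play in Algorithm 2 of [12].

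**Proposition 4.2.** *For each $\theta\in(0,1)$ there are an integer $q^*$ and scalars $C>0$, $\alpha^*\in(0,\bar\rho]$ with the following property. Let $x\in\mathcal F$, $a\in\Re^n$, $\beta\ge0$ and $\alpha\in(0,\alpha^*]$ satisfy*

$$a^T\big(P_{\mathcal F}[x+\theta^j\alpha d]-x\big)\ge-\beta\alpha^2\qquad\forall d\in D,\quad j=0,\dots,q^*. \tag{7}$$

*Then some $y\in\mathcal F$ satisfies $\|y-x\|\le4\alpha$ and $dist(-a,N(y))\le C(\|a\|+\beta)\alpha$.*

**Proof.** Choose an integer $j_0$ with $\sigma=\theta^{j_0}\le\delta/6$, and set

$$R=(n+1)(2^m+1),\qquad q^*=j_0R,\qquad\rho_j=\sigma^{R-j}\alpha\quad(j=0,\dots,R).$$

Below, the implied constants and the required smallness of $\alpha$ may depend on $\sigma$ and $R$, but not on $x$, $a$ or $\beta$. In particular, every $\rho_j$ is comparable to $\alpha$. Put

$$\ell(y)=a^T(y-x),\qquad\chi=\min\{dist(-a,N(y)):y\in\mathcal F,\ \|y-x\|\le4\alpha\},\qquad\Delta=\chi\rho_0/2 .$$

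The minimum exists because $N$ has closed graph. We may assume $\chi>0$.

*A descent step.* For each $y\in\mathcal F$ with $\|y-x\|\le3\alpha$, there is a $y^+\in\mathcal F$ with

$$\|y^+-y\|=\rho_0,\qquad\ell(y^+)\le\ell(y)-\Delta . \tag{8}$$

Indeed, let $y^+$ minimize $\ell(z)+\chi\|z-y\|^2/(2\rho_0)$ over the $z\in\mathcal F$ with $\|z-y\|\le\rho_0$. If $\|y^+-y\|<\rho_0$, then Proposition 2.1(iv) gives $dist(-a,N(y^+))<\chi$, which is impossible. Comparison with $z=y$ now gives (8).

*The construction.* Let $\kappa=C'\|a\|\alpha^2$, where $C'$ exceeds the implied constants in the two cases below. It suffices to prove $\Delta\le(R+1)\kappa+\beta\alpha^2$, so suppose that

$$\Delta>(R+1)\kappa+\beta\alpha^2 . \tag{9}$$

Starting from $y_0=x^+$, we construct $y_0,\dots,y_R\in\mathcal F$ with

$$\|y_j-x\|\le3\rho_j,\qquad\ell(y_{j+1})\le\ell(y_j)+\kappa . \tag{10}$$

Suppose that $y_j$ has been constructed, with $j<R$, and write $\rho=\rho_{j+1}$. Since $\ell(y_j)\le-\Delta+j\kappa$, relations (7) and (9) give

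$$\ell(P_{\mathcal F}[x+\rho d])>\ell(y_j)+\kappa\qquad\forall d\in D. \tag{11}$$

Also $\|y_j-x\|\le3\sigma\rho\le\delta\rho/2$. Given $M\in\mathcal M(y_j)$ and a unit $u\in M^\perp$, take $d$ from Proposition 3.3 and decompose $x+\rho d=y_j+\nu+w$, with $\nu\in\operatorname{span}M$ and $w\in M^\perp$. Then

$$\nu\text{ is }(\delta\rho/2)\text{-deep in }M,\qquad u^Tw\ge\delta\rho/2,\qquad\|\nu\|,\|w\|\le3\rho/2 . \tag{12}$$

If $dist(y_j+w,\mathcal F)=O(\alpha^2)$, then for small $\alpha$ Proposition 2.2 gives

$$P_{\mathcal F}[x+\rho d]=y_j+w+h,\qquad\Pi_Mh=O(\alpha^2),\qquad\|h\|\le\delta\rho/4 . \tag{13}$$

*Case 1: $y_j$ is not a vertex.* Take $M=N(y_j)$, and choose $u$ so that $a-\Pi_Ma=-\zeta u$ with $\zeta\ge0$. Apply Proposition 4.1 to $y_j$ and $w$. If $\tau=1$, then (13) holds, and

$$\ell(y_j+w+h)-\ell(y_j)=a^T\Pi_Mh-\zeta u^T(w+h)\le\kappa,$$

contrary to (11). So we obtain a feasible point $y_{j+1}=y_j+\tau w+O(\alpha^2)$ with $\dim N(y_{j+1})>\dim N(y_j)$. It satisfies (10), because $a^Tw\le0$ and $\|y_{j+1}-x\|\le2\rho+O(\alpha^2)$.

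*Case 2: $y_j$ is a vertex.* Consider the compact set

$$S=\{y\in\mathcal F:\ I(y)\supseteq I(y_j),\ \|y-x\|\le3\alpha,\ \ell(y)\le\ell(y_j)\}.$$

We claim that $S$ lies within distance $2\rho$ of $y_j$. Suppose that $y'\in S$ is farther away. Since $\chi>0$, the cone $N(y_j)$ is not $\Re^n$, so it has a facet $M$. For $i\in I(y_j)$, the function $g_i$ vanishes at both $y_j$ and $y'$, whence $\nabla g_i(y_j)^T(y'-y_j)=O(\alpha^2)$. By (5), $\Pi_M(y'-y_j)=O(\alpha^2)$. Thus

$$y'-y_j=\lambda u+O(\alpha^2),\qquad\lambda\ge7\rho/4,$$

for a unit vector $u$ spanning the line $M^\perp$.

Each point $y_j+su$ with $s\in[0,\lambda]$ is within $O(\alpha^2)$ of the segment $[y_j,y']$. On this segment we have $\ell\le\ell(y_j)$ and $g_i\le O(\alpha^2)$ for all $i$. By Proposition 2.1(i), $dist(y_j+su,\mathcal F)=O(\alpha^2)$ for these $s$.

Use this $M$ and $u$ in (12). Then $w=su$ with $s\in[\delta\rho/2,3\rho/2]$, so (13) applies. The projected point equals $y_j+s'u+O(\alpha^2)$ for some $s'\in[0,\lambda]$. Its $\ell$-value is therefore at most $\ell(y_j)+\kappa$, contrary to (11). This proves the claim.

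Let $\hat y$ minimize $\ell$ on $S$, and set $y_{j+1}=\hat y^+$. Then $\|y_{j+1}-x\|\le\rho/2+2\rho+\rho_0\le3\rho$, and (10) holds. By (8)–(10), every later point $y_i$, $j<i\le R$, satisfies

$$\ell(y_i)\le\min_S\ell-\Delta+R\kappa<\min_S\ell .$$

Such a point is not in $S$, although it meets the last two conditions defining $S$. Hence $I(y_i)\ne I(y_j)$.

*Counting.* By Case 2, at most $2^m$ of the points $y_0,\dots,y_R$ are vertices. By Case 1, at most $n$ consecutive points are nonvertices. Thus $R+1\le2^m+n(2^m+1)$, which is false. So (9) cannot hold. ∎

We can now answer the question of the introduction.

**Proposition 4.3.** *Under Assumptions A′ and C, a finite universal set exists if and only if $\omega(\mathcal F)>0$. In that case (2) holds, and every $D$ satisfying Assumption 1 with $\omega\le\omega(\mathcal F)$ is universal.*

**Proof.** Necessity and the lower bound in (2) follow from Proposition 3.1. In view of Proposition 3.2 and the invariance of Assumption 1, it remains to show that a set $D$ satisfying Assumption 1 is complete.

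Suppose that $x$ and $a$ satisfy (4). By (3), condition (7) holds for every small $\alpha$ with $\beta=C_x\|a\|\alpha^{-1/2}$. Proposition 4.2 gives feasible points $y_\alpha\to x$ with $dist(-a,N(y_\alpha))=O(\alpha^{1/2})$ as $\alpha\downarrow0$. Since $N$ has closed graph, $-a\in N(x)$, contradicting (4). ∎

## 5. Feasible Descent Method

The following method uses the constraints only through $P_{\mathcal F}$. With $q=\infty$ and the coordinate directions, it is the projection method of [10].

**Algorithm 1**

**Parameters.** $x_0\in\mathcal F$, a set $D$, $\bar\alpha>0$, $\gamma>0$, $\theta\in(0,1)$, $q\in\{0,1,\dots\}\cup\{\infty\}$.

**Step 0.** Set $k=0$ and $\alpha_0=\bar\alpha$.

**Step 1.** *(Sampling)* For each $d\in D$ in turn, choose $y\in P_{\mathcal F}[x_k+\alpha_kd]$. If $f(y)\le f(x_k)-\gamma\alpha_k^2$, go to Step 2. If no direction passes this test, go to Step 3.

**Step 2.** *(Success)* Set $x_{k+1}=y$ and $\alpha_{k+1}=\min\{\bar\alpha,\theta^{-q}\alpha_k\}$. Increase $k$ by one and go to Step 1.

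**Step 3.** *(Failure)* Set $x_{k+1}=x_k$ and $\alpha_{k+1}=\theta\alpha_k$. Increase $k$ by one and go to Step 1.

All stepsizes lie on the grid $\{\bar\alpha\theta^j:j\ge0\}$. The first proposition shows that, for $q=\infty$, completeness is exactly what convergence requires.

**Proposition 5.1.** *Under Assumptions A′ and C:*

*(i) If $D$ is complete and $q=\infty$, then for every $C^1$ objective each cluster point of $\{x_k\}$ is stationary.*

*(ii) If $D$ is not complete, then there are a convex $C^1$ objective and a nonstationary $x_0$ such that $x_k=x_0$ for all $k$.*

*(iii) If $\omega(\mathcal F)=0$, then for every $D$ and almost every orthogonal $Q$, the conclusion of (ii) holds for $QD$ with a linear objective.*

**Proof.** (i) Suppose that a cluster point $\bar x$ is not stationary. Some $d\in D$ has $\nabla f(\bar x)^TP_{T(\bar x)}[d]<0$. By (3), there is a grid value $t\le\bar\rho$ such that

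$$f(P_{\mathcal F}[x+td])<f(x)-\gamma t^2$$

holds at $x=\bar x$. By continuity it holds at all feasible $x$ near $\bar x$. The method arrives at each new point with stepsize $\bar\alpha$, so it leaves each such $x$ with a decrease of at least $\gamma t^2$. This happens infinitely often, although $f$ is bounded on $\mathcal F$, a contradiction.

(ii) Take $x$ and $a$ from (4). Let $x_0=x$ and $f(y)=a^T(y-x)+K\|y-x\|^{3/2}$. Consider a trial point $y$ with direction $d$ and stepsize $t\le t_0$, where $t_0$ is small, and put $s=P_{T(x)}[d]$.

If $s=0$, then $d\in N(x)$ and $y=x$. If $s\ne0$, then (3) gives $\|y-x\|\ge t\|s\|/2$ and $a^T(y-x)\ge-C_x\|a\|t^{3/2}$. For large $K$ we therefore have $f(y)\ge0=f(x)$ at all these points. For large $K$ we also have $\inf f>-\gamma t_0^2$, so no larger stepsize is accepted either.

(iii) The probability that $QD$ meets $W(M)$ is at most $|D|\omega(M)$. Hence, for almost every $Q$, there are $x\in\mathcal F$ and $M\in\mathcal M(x)$ with $QD\cap W(M)=\emptyset$. Choose $\nu\in\operatorname{ri}M$ and $0\ne u\in T(x)\cap M^\perp$.

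As in the proof of Proposition 3.1, a nonzero vector $s=P_{T(x)}[d]$ with $d\in QD$ cannot lie in $M^\perp$. Thus $\nu^Ts<0$. For small $\varepsilon>0$, the vector $a=-\nu-\varepsilon u$ satisfies $a^Ts>0$ for all these $s$, while $a^Tu<0$. So $x$ is not stationary for $f(y)=a^T(y-x)$.

As in (ii), no stepsize $t\le t_0$ is accepted at $x$ if $t_0$ is small. Scale $a$ so that $\|a\|<\gamma t_0/2$. Since $\|y-x\|\le2t$ for every trial point, no stepsize $t>t_0$ is accepted. ∎

For the rate, fix $\tau>0$ with $\tau\max_{\mathcal F}\|\nabla f\|\le\bar\rho$, and use the gradient projection residual

$$\pi(x)=\|x-P_{\mathcal F}[x-\tau\nabla f(x)]\|/\tau .$$

By Proposition 2.1, $\pi$ is continuous on $\mathcal F$ and vanishes exactly at the stationary points.

**Proposition 5.2.** *Let Assumptions A′ and C hold, let $D$ satisfy Assumption 1 with $0<\omega\le\omega(\mathcal F)$, and let $\nabla f$ be Lipschitz on the convex hull of $\mathcal F$. Let $q^*$ be the integer of Proposition 4.2, which does not depend on $f$. As $\epsilon\downarrow0$, Algorithm 1 reaches a point with $\pi(x_k)\le\epsilon$ within*

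$$O(\epsilon^{-2})\ \text{ evaluations if } q^*\le q<\infty,\qquad O(\epsilon^{-2}\log(1/\epsilon))\ \text{ evaluations if } q=\infty .$$

**Proof.** Let $L$ be the Lipschitz constant. Suppose that the stepsizes $\alpha,\theta\alpha,\dots,\theta^{q^*}\alpha$ all fail at $x$, where $\alpha\le\alpha^*$. The trial points are within $2\alpha$ of $x$, so (7) holds with $a=\nabla f(x)$ and $\beta=\gamma+2L$.

Take $y$ from Proposition 4.2 and let $\nu=P_{N(y)}[-a]$. Then $\|\nu\|\le\|a\|$, so $P_{\mathcal F}[y+\tau\nu]=y$. Proposition 2.1(v) gives

$$\tau\pi(x)\le3\|x-y\|+2\tau\|a+\nu\|.$$

Hence $\pi(x)\le C_1\alpha$, where $C_1$ does not depend on $x$ or $\alpha$.

Let $\alpha_\epsilon$ be the largest grid value not exceeding $\min\{\alpha^*,\epsilon/C_1\}$. Suppose the method arrives at a point $x$ with $\pi(x)>\epsilon$ and with stepsize at least $\alpha_\epsilon$. By the bound just proved, it succeeds there with a stepsize of at least $\theta^{q^*}\alpha_\epsilon$. Since $q\ge q^*$, it arrives at the next point with stepsize at least $\alpha_\epsilon$ again.

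By induction, the number $k_s$ of successes before $\pi(x_k)\le\epsilon$ satisfies

$$k_s\le\frac{f(x_0)-\min_{\mathcal F}f}{\gamma\,\theta^{2q^*}\alpha_\epsilon^2}=O(\epsilon^{-2}).$$

During this time the grid index of $\alpha_k$ never exceeds some $j_\epsilon=O(\log(1/\epsilon))$. The index rises by one at each failure and falls by at most $q$ at each success. So there are at most $qk_s+j_\epsilon$ failures if $q<\infty$, and at most $k_sj_\epsilon$ if $q=\infty$. Each iteration uses at most $|D|$ evaluations. ∎

**Note 1.** Proposition 5.2 concerns the order in $\epsilon$ for a given problem. Its constants contain powers of $\sigma^{-R}$ from the proof of Proposition 4.2, and we claim no useful dependence on $n$ or $m$. The rate is proved under Assumption 1, not for every complete set.

**Note 2.** The negative results concern fixed directions issuing from the current iterate. They do not restrict methods that adapt their directions or build models.

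## 6. Examples

**Constant rank.** Suppose that, for each $\bar x\in\mathcal F$ and $J\subseteq I(\bar x)$, the rank of $\{\nabla g_i(x)\}_{i\in J}$ is constant near $\bar x$. This covers affine constraints and linearly independent active gradients, and it implies Assumption C [13].

Let $A$ have $k$ independent columns, with extreme singular values $s_{\min}$ and $s_{\max}$. Computing $\omega$ with a Gaussian vector gives

$$\omega(cone\,A)=\frac{\det(A^TA)^{1/2}}{(2\pi)^{k/2}}\int_{\lambda\ge0}e^{-\|A\lambda\|^2/2}\,d\lambda\ \ge\ \Big(\frac{s_{\min}}{2s_{\max}}\Big)^k .$$

Each $M\in\mathcal M(x)$ contains a cone of the same dimension generated by independent active gradients. For $x$ near $\bar x$, these gradients are also active and independent at $\bar x$. By compactness, their condition numbers have a common bound $\bar\kappa$. Hence $\omega(\mathcal F)\ge(2\bar\kappa)^{-p}$ and

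$$r^*=O\big(np^3(2\bar\kappa)^p\log(2\bar\kappa)\big).$$

Thus $O(n)$ directions suffice when $p$ and $\bar\kappa$ are bounded.

Exponential growth in $p$ is unavoidable. If exactly $k<n$ constraints are active at some point, with nonzero orthogonal gradients, Proposition 3.1 gives $r^*\ge2^k(n-k+1)$. For a cube of unknown orientation, (2) gives $2^n\le r^*\le O(n^42^n)$.

**The MFCQ is not sufficient.** In $\Re^3$, take

$$g_i(x)=x_3+x_1^2+x_2^2+b_ix_1x_2\quad(b_1=\tfrac12,\ b_2=1),\qquad g_3(x)=-1-x_3 .$$

These functions are convex, and $\mathcal F$ is compact with a Slater point. So the Mangasarian–Fromovitz constraint qualification (MFCQ) holds everywhere, as do Assumptions B and C [12, Section 4].

At $x(s)=(s,0,-s^2)$, with $0<s<1$, the elements of $W(N(x(s)))$ are

$$d=\lambda_1(2s,b_1s,1)+\lambda_2(2s,b_2s,1)+\xi\,(1,0,-2s),\qquad\lambda_1,\lambda_2\ge0,\quad \xi\in\Re .$$

They satisfy $2sd_1+d_3=(1+4s^2)(\lambda_1+\lambda_2)$. For a unit vector this gives $\lambda_1+\lambda_2\le1$, and so $0\le d_2\le s$.

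Suppose that one unit vector $d$ belongs to these sets along a sequence $s\to0$. Then $d_2=0$, which forces $\lambda_1=\lambda_2=0$. So $d$ is parallel to $(1,0,-2s)$ for every $s$ in the sequence, which is impossible.

Every finite $D$ therefore misses $W(N(x(s)))$ for small $s$. No finite set is complete here, even one chosen with full knowledge of the constraints. By the proof of Proposition 5.1(iii), each finite set stalls on some linear objective.

**Cone continuity is not necessary.** A motivating constraint in [12] excludes a ball around a point where a simulation fails. Let $n\ge2$, let $e_1,e_2$ be the first two coordinate vectors, and exclude two balls that touch:

$$g_1(x)=1-\|x-e_2\|^2,\qquad g_2(x)=1-\|x+e_2\|^2,\qquad g_3(x)=\|x\|^2-9 .$$

All three spheres are feasible, so a radial move verifies Assumption C.

Put $T_I(x)=\{d:\nabla g_i(x)^Td\le0,\ i\in I\}$ with $I=\{1,2\}$. Assumption B of [12] would require every unit vector of $T_I(0)$ to be at distance $o(1)$ from $T_I(se_1)$ as $s\downarrow0$. This fails, because $-e_1\in T_I(0)$ while $T_I(se_1)\subseteq\{d:d_1\ge0\}$.

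On the other hand, every $N(x)$ is $\{0\}$, a ray or a line. Hence $\omega(\mathcal F)=1/2$ and $p=2$, and Propositions 5.1(i) and 5.2 apply with $O(n)$ fixed directions.
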